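# Iterated Quantile Imputation for Linear Models with Missing Response at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing responses can be imputed from a fitted quantile regression process and combined with the observed ones in an augmented inverse probability weighted check function. The output is again a quantile regression process, so it can serve as the next imputation model. We ask whether this feedback corrects a wrong initial model. We study the population iteration with infinitely many imputations, for continuous and strictly increasing conditional distributions. Let $r(x)$ be the ratio of the true to the working propensity score. In a correct linear quantile model, the iteration converges to the truth from every start of finite excess risk if $1/2\le r\le 3/2$. Neither constant can be improved, although the least squares analogue converges for $0<r<2$. Below $1/2$, a five-point design can keep an arbitrarily wrong slope forever, whatever the error density. Above $3/2$, the slope can oscillate forever. For continuous covariates, integrable responses and starts, and $0<r\le1$, the iteration converges without any linearity assumption. Its limit minimizes the check risk plus a convex penalty on quantile crossing. If the covariates are also unbounded in every direction, the limiting slope tends to that of composite quantile regression as the response rate vanishes.

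**Keywords:** composite quantile regression; double robustness; imputation; missing at random; quantile crossing; self-consistency

## 1 Introduction

An old way to handle missing responses is to fill them in with fitted values, refit the model, and repeat. For least squares this is the algorithm of Healy & Westmacott (1956), which forgets its starting value. For likelihood models the same idea leads to the EM algorithm (Dempster et al., 1977), whose behaviour is governed by the observed-data likelihood.

Quantile regression supplies imputations without a likelihood: one draws a level at random and evaluates the fitted quantile at that level. See Yoon (2010), Wang & Feng (2012) and Chen & Yu (2016). Tang et al. (2018) impute both the missing and the observed responses in this way. They combine the imputations with the data in an augmented inverse probability weighted check function, called AIPW-MI, and then pool levels by composite quantile regression (Zou & Yuan, 2008). Their simulations include cases where the working propensity score, the imputation model, or both are wrong. Since the AIPW-MI fits at all levels form a new imputation model, one may hope to remove the effect of both errors by repeating the procedure.

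Iterations based on the quantile process have been used for mismeasured or missing covariates (Wei & Carroll, 2009; Wei & Yang, 2014), latent variables (Arellano & Bonhomme, 2016) and censoring (Yang et al., 2018). We know of no result describing their behaviour from an arbitrary start. For likelihood-based generative models, Bertrand et al. (2024) prove local stability of retraining when the share of synthetic data is small enough.

This paper determines the exact range in which the AIPW-MI iteration corrects itself. In a correct linear quantile model, convergence is guaranteed when the ratio of true to working propensity lies in $[1/2,3/2]$, and in no larger interval. For unweighted imputation, this says that at least half of the responses should be observed at each covariate value. We then show that the lower threshold disappears for continuous covariates and integrable responses, provided the ratio is at most one. In that case the iteration has a convex objective, whether or not the model is correct. Under heavy missingness and with unbounded covariates, this objective produces composite quantile regression.

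Some of our tools are familiar. The integrated check loss is linked to the Cramér distance by Gneiting & Ranjan (2011) and, for ordered quantiles, by Lhéritier & Bondoux (2022). Sorting crossing quantiles is studied by Chernozhukov et al. (2010), and noncrossing fits by Takeuchi et al. (2006) and Bondell et al. (2010). The factor two in our contraction bound is the one lost in projecting onto a nonconvex set, as in Blumensath & Davies (2009). The main work is to show that this loss really occurs for linear quantile regression, and to find when it can be avoided.

Section 2 defines the iteration and states its properties. Section 3 treats the sample version, and Section 4 concludes. All proofs are in the Supporting Information at the end.

## 2 Methodology

### 2.1 Preliminaries

Let $x\in\mathbb R^d$ be always observed, and let $y$ be observed when $\delta=1$. We assume missingness at random, $\Pr(\delta=1\mid x,y)=p(x)$. Let $\pi(x)>0$ be a working propensity score, and put
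$$r(x)=p(x)/\pi(x),\qquad z=(1,x^T)^T .$$
Write $F(s\mid x)$ for the conditional distribution function of $y$, and $|\cdot|$ for the $\ell_1$ norm of a vector. We use the following assumptions.

- **A1.** $E|x|<\infty$, $x$ is not concentrated on a hyperplane, and $r$ is bounded.
- **A2.** $F(\cdot\mid x)$ is continuous and strictly increasing on $\mathbb R$.
- **A3.** There is a curve $\theta^*$ such that, almost surely, $F\{z^T\theta^*(\tau)\mid x\}=\tau$ for all $\tau\in(0,1)$.

The model of Tang et al. (2018) is
$$y=x^T\beta^*+\varepsilon,\qquad \varepsilon\text{ independent of }x. \tag{2.1}$$
Whenever we refer to (2.1), we assume that $\varepsilon$ has a positive density on $\mathbb R$ and that $\int F_\varepsilon^2(1-F_\varepsilon)^2\,ds<\infty$. This allows Cauchy errors. Then A2 and A3 hold with $\theta^*(\tau)=(b_\tau^*,\beta^*)$, where $b^*_\tau=F_\varepsilon^{-1}(\tau)$.

A *curve* is a measurable map $\theta:(0,1)\to\mathbb R^{d+1}$. It imputes $z^T\theta(U)$ with $U$ uniform, and the imputed value has distribution function
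$$F_\theta(s\mid x)=\operatorname{Leb}\{u:z^T\theta(u)\le s\}.$$
The curve is *noncrossing* if $u\mapsto z^T\theta(u)$ is almost surely nondecreasing. We do not require this.

### 2.2 Iterated augmented check functions

Let $\rho_\tau(a)=a\{\tau-\mathbf 1(a<0)\}$. To avoid moment conditions we use the centred loss
$$\ell_\tau(y,q)=\rho_\tau(y-q)-\rho_\tau(y)=\int_0^q\{\mathbf 1(y\le s)-\tau\}\,ds,$$
which is 1-Lipschitz in each argument. Given an independent sample and an estimate $\hat\pi$, the AIPW-MI objective with infinitely many imputations from $\theta$ is
$$\hat S_\tau(b;\theta)=\frac1n\sum_{i=1}^n\Big[\frac{\delta_i}{\hat\pi(x_i)}\ell_\tau(y_i,z_i^Tb)+\Big\{1-\frac{\delta_i}{\hat\pi(x_i)}\Big\}\int_0^1\ell_\tau\{z_i^T\theta(u),z_i^Tb\}\,du\Big]. \tag{2.2}$$
The choice $\hat\pi\equiv1$ gives ordinary imputation of the missing responses, for which $r=p$.

For a general imputation distribution $H(s\mid x)$, the population version is
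$$S_\tau(b;H)=E\int_0^{z^Tb}\{G(s\mid x)-\tau\}\,ds,\qquad G=rF+(1-r)H. \tag{2.3}$$
We write $S_\tau(b;\theta)$ when $H=F_\theta$. Under A1 this function is Lipschitz in $b$, and $S_\tau(kb;H)/k\to E\rho_\tau(-z^Tb)>0$ as $k\to\infty$, uniformly on $|b|=1$. Hence it has a minimizer. It is convex if $r\le1$, but need not be otherwise.

We study the iteration
$$\theta_{t+1}(\tau)\in\arg\min_b S_\tau(b;\theta_t),\qquad 0<\tau<1. \tag{2.4}$$
All results hold for every measurable choice of minimizers.

**Remark 1.** Suppose that (2.1) holds, the errors are centred and second moments are finite. With squared loss in place of $\rho_\tau$, each step multiplies the coefficient error by $(Ezz^T)^{-1}E\{(1-r)zz^T\}$. This matrix has spectral radius below one whenever $0<r<2$ almost surely.

### 2.3 The range of convergence

Let $R_\tau(b)=E\ell_\tau(y,z^Tb)$ be the full-data check risk. Under A3, define the excess risk and an inner product by
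$$\Delta(\theta)=\int_0^1\big[R_\tau\{\theta(\tau)\}-R_\tau\{\theta^*(\tau)\}\big]d\tau,\qquad \langle f,g\rangle=E\int_{\mathbb R} f(s\mid x)g(s\mid x)\,ds,$$
and let $\|\cdot\|$ be the corresponding norm. Under (2.1), every bounded curve has finite excess risk. Put $\eta=\operatorname{ess\,sup}|1-r|$.

**THEOREM 1.** *Suppose that A1–A3 hold.*

(i) *If $\theta'(\tau)$ minimizes $S_\tau(\cdot;H)$ for each $\tau$, then*
$$\|F_{\theta'}-F\|^2\le2\Delta(\theta')\le4\|(1-r)(H-F)\|^2 .$$

(ii) *If $\Delta(\theta_0)<\infty$, then $\Delta(\theta_t)\le(2\eta)^{2t}\Delta(\theta_0)$.*

(iii) *If $\Delta(\theta_0)<\infty$ and $1/2\le r\le3/2$, then $\theta_t\to\theta^*$ in Lebesgue measure on $(0,1)$.*

Part (i) bounds the error of one AIPW-MI fit by the product of the two nuisance errors. It needs no density bounds and no moments of $y$. Part (ii) gives a geometric rate when $\eta<1/2$, and part (iii) includes both end points.

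The next two theorems show that the gap between Theorem 1 and Remark 1 is real. Fix a constant $r\in(0,1/2)$ and a number $0<\alpha\le r(1-2r)/10$, and put $w=r\alpha/10$. Consider the following design in $\mathbb R^2$.

| Point | $A_\pm$ | $B_\pm$ | $D$ |
|---|---|---|---|
| Covariates | $(\pm1/\alpha,\,0)$ | $(\pm1,\,2)$ | $(0,1)$ |
| Mass, up to normalization | $rw$ each | $w$ each | $1$ |

**THEOREM 2.** *Take this design, $r(x)\equiv r$, and model (2.1) with $\beta^*=0$ and any admissible error density. For every sufficiently large $M$, the start $\theta_0(u)=(0,M,b_u^*)$ has finite excess risk, and the first slope of $\theta_t(\tau)$ equals $M$ for all $t\ge0$ and all $\tau\in[\alpha,1-\alpha]$.*

*If $p\equiv r$ and $\hat\pi\equiv1$, then almost surely, for all large $n$, the same holds for the sample iteration based on (2.2).*

So when more than half of the responses are missing completely at random, ordinary quantile imputation can confirm an arbitrarily large error forever. The design forces nearly every level $\tau$ to act as the *median* at $A_\pm$, and there the imputed values hold the majority. Letting $r\uparrow1/2$ also shows that the constant 4 in Theorem 1(i) cannot be reduced.

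**THEOREM 3.** *Let $3/2<\nu<2$ and $0<\alpha<1/2$. There is a model (2.1) with $d=1$ and $\beta^*=0$, in which $x$ is bounded and has a density, $\varepsilon$ is a finite normal mixture, and $r(x)\in\{1,\nu\}$, with the following property. From some bounded start, for every $t$, the slope of $\theta_t(\tau)$ is within $\alpha$ of $(-1)^t$ outside a set of levels of measure at most $\alpha$.*

Here the negative weights on the imputations of observed responses overcorrect by the full size of the error. Theorems 1–3 together give the exact range.

**COROLLARY 1.** *Let $0<r_L\le1\le r_U$. The iteration (2.4) converges in measure to $\theta^*$ from every start of finite excess risk, in every model satisfying A1–A3 and $r_L\le r\le r_U$, if and only if $r_L\ge1/2$ and $r_U\le3/2$.*

### 2.4 Continuous covariates and composite quantile regression

Theorem 3 uses a continuous covariate, whereas Theorem 2 relies on atoms in the design. We now show that those atoms are needed, and we drop the linearity assumption A3.

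- **A4.** $E|y|<\infty$, $0<r\le1$, and $\Pr\{z^Tb=0,\ r(x)<1\}=0$ for every $b\ne0$.

The last condition holds if $x$ has a density. For an integrable function $q$ on $(0,1)$, measure its departure from monotonicity by
$$\mathcal C(q)=\iint_{u<v}\{q(u)-q(v)\}_+\,du\,dv .$$
On integrable curves, define the convex functional
$$J(\theta)=\int_0^1E\big[r\,\rho_\tau\{y-z^T\theta(\tau)\}\big]d\tau+E\big[(1-r)\,\mathcal C(z^T\theta)\big]. \tag{2.5}$$

**THEOREM 4.** *Suppose that A1, A2 and A4 hold and that $\theta_0$ is integrable.*

(i) *Every $\theta_t$ is integrable, and*
$$J(\theta_{t+1})+\tfrac12\big\|(1-r)^{1/2}(F_{\theta_{t+1}}-F_{\theta_t})\big\|^2\le J(\theta_t).$$

(ii) *Up to null sets, $J$ has a unique minimizer. It has a continuous version $\theta^\dagger$, and $\theta_t(\tau)\to\theta^\dagger(\tau)$ for every $\tau$.*

(iii) *If A3 also holds, then $\theta^\dagger=\theta^*$.*

Thus $J$ plays the role that the observed-data likelihood plays for the EM algorithm. Unlike that likelihood, it depends on the incomplete cases: they penalize crossing at their own covariate values. When they dominate, the penalty can force the quantile planes to be parallel.

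**COROLLARY 2.** *Fix a law of $(x,y)$ satisfying A2 and $E|x|+E|y|<\infty$. Suppose that $x$ has a density and that $x^Tv$ is essentially unbounded above for every $v\ne0$. Let $r=\gamma r_0$, with $0<r_0(x)\le1$ fixed. As $\gamma\downarrow0$, the slope part of $\theta^\dagger$ converges in measure to the constant*
$$\beta^\circ=\arg\min_\beta\int_0^1\min_{a\in\mathbb R}E\{r_0\,\rho_\tau(y-a-x^T\beta)\}\,d\tau .$$

For $\pi\equiv1$, $\beta^\circ$ is the target of complete-case composite quantile regression over all levels. Tang et al. (2018) use quantile imputation and composite quantile regression as separate devices. Corollary 2 shows that repeating the first produces the second in this limit.

## 3 Computational issues

In practice (2.4) is run with $\hat S_\tau$ in place of $S_\tau$. For $\eta<1/2$, the sampling errors do not accumulate.

**PROPOSITION 1.** *Suppose that (2.1) and A1 hold, $E|x|^2<\infty$, $\inf\pi>0$, $\eta<1/2$, and*
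$$n^{-1}\sum_i|z_i|\,\big|\hat\pi(x_i)^{-1}-\pi(x_i)^{-1}\big|=O_p(n^{-1/2}).$$
*Let $B_n\to\infty$ with $B_n=o(n^{1/2})$, and let $\hat\theta_{t+1}(\tau)$ minimize $\hat S_\tau(b;\hat\theta_t)$ over $|b|\le B_n$. There is $\zeta_n=o_p(1)$ such that, simultaneously for all $t$ and all starts with values in this ball,*
$$\Delta(\hat\theta_t)^{1/2}\le(2\eta)^t\Delta(\hat\theta_0)^{1/2}+\zeta_n .$$

Since $\Delta(\hat\theta_0)=O(B_n)$, a number of iterations of order $\log n$ gives consistency from any such start.

## 4 Conclusions

In a correct linear quantile model, iterated AIPW-MI is guaranteed to correct a wrong imputation model exactly when the propensity ratio is confined to $[1/2,3/2]$. Under A4, the iteration converges at every positive response rate to the minimizer of a convex criterion.

These are statements about the stability of the imputation step, not about efficiency. In a correct model, complete-case quantile regression is already consistent, and the population iteration started at $\theta^*$ stays there. The failures in Theorems 2 and 3 need a wrong start.

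We have assumed exact minimization and infinitely many imputations. We have not derived a limit distribution for the iterated estimator. We also leave open the case of continuous covariates where $r$ is below $1/2$ in one region and above $1$ in another.

## Supporting Information

### S1 Proof of Theorem 1

Write $e_\theta=F_\theta-F$.

**LEMMA 1.** *Under A1–A3, $\|e_\theta\|^2\le2\Delta(\theta)$, with equality if $\theta$ is noncrossing. If $\Delta(\theta)<\infty$ and $\|g\|<\infty$, then*
$$\int_0^1E\int_{z^T\theta^*(\tau)}^{z^T\theta(\tau)}\{F(s\mid x)+g(s\mid x)-\tau\}\,ds\,d\tau=\Delta(\theta)-\langle e_\theta,g\rangle. \tag{S.1}$$

*Proof.* Put $\chi=\mathbf 1\{s<z^T\theta(\tau)\}-\mathbf 1\{s<z^T\theta^*(\tau)\}$. The second indicator equals $\mathbf 1\{F(s\mid x)<\tau\}$. So $\chi=1$ only if $\tau\le F$, and $\chi=-1$ only if $\tau>F$.

For fixed $(x,s)$, let $m_\pm=\operatorname{Leb}\{\tau:\chi=\pm1\}$. Then $m_+-m_-=-e_\theta$, and Tonelli's theorem gives
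$$\Delta(\theta)=E\int\!\!\int|\chi|\,|F-\tau|\,d\tau\,ds\ \ge\ \tfrac12E\int(m_+^2+m_-^2)\,ds\ \ge\ \tfrac12\|e_\theta\|^2 .$$
If $\theta$ is noncrossing, $\{\tau:\chi\neq0\}$ is an interval with an end point at $F$, and both inequalities are equalities.

The display also gives $\|m_++m_-\|^2\le4\Delta(\theta)$. Hence $\chi g$ is absolutely integrable, and integrating first over $\tau$ gives (S.1). ∎

*Parts (i) and (ii).* Let $g=(1-r)(H-F)$, so that $G=F+g$. We may assume $\|g\|<\infty$. The left side of (S.1) is then
$$\int\big[S_\tau\{\theta(\tau);H\}-S_\tau\{\theta^*(\tau);H\}\big]d\tau .$$
Let $\theta^{(k)}$ equal $\theta'$ where $|\theta'-\theta^*|\le k$, and $\theta^*$ elsewhere. Its excess risk is finite, and the integrand above is nonpositive for it. Therefore
$$\Delta(\theta^{(k)})\le\langle e_{\theta^{(k)}},g\rangle\le\{2\Delta(\theta^{(k)})\}^{1/2}\|g\|,$$
so $\Delta(\theta^{(k)})\le2\|g\|^2$. Monotone convergence proves (i). Taking $H=F_{\theta_t}$ gives
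$$\Delta(\theta_{t+1})\le2\eta^2\|e_{\theta_t}\|^2\le4\eta^2\Delta(\theta_t),$$
which proves (ii).

*Part (iii).* Write $\Delta_t=\Delta(\theta_t)$, $e_t=e_{\theta_t}$ and $g_t=(1-r)e_t$. The sequence $\Delta_t$ is nonincreasing, and $\|g_t\|^2\le\Delta_t/2$. Among curves of finite excess risk, $\theta_{t+1}$ minimizes
$$\Phi_t(\theta)=\Delta(\theta)-\langle e_\theta,g_t\rangle,$$
and $\Phi_t(\theta^*)=0$. Thus
$$0\ge\Phi_t(\theta_{t+1})\ge\Delta_{t+1}-(\Delta_t\Delta_{t+1})^{1/2}\to0 .$$
In particular $\langle e_{t+1},g_t\rangle\ge\Delta_{t+1}$. Expanding the square gives
$$\|e_{t+1}-2g_t\|^2\le2(\Delta_t-\Delta_{t+1})\to0.$$

Let $\Lambda_t(\theta)=\Delta(\theta)-\langle e_\theta,e_{t+1}\rangle$. By (S.1), $\Lambda_t$ is convex in $\theta$, because $F+e_{t+1}$ is nondecreasing in $s$. Also $\Lambda_t(\theta^*)=0$, and
$$2\Phi_t=\Delta+\Lambda_t+o(1)\quad\text{uniformly on }\{\Delta\le\Delta_0\}.$$
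Put $\bar\theta=(\theta_{t+1}+\theta^*)/2$, which lies in this set. Since $\Phi_t(\bar\theta)\ge\Phi_t(\theta_{t+1})$,
$$-\Delta(\bar\theta)\le\Lambda_t(\bar\theta)+o(1)\le\tfrac12\Lambda_t(\theta_{t+1})+o(1)=-\tfrac12\Delta_{t+1}+o(1).$$
It follows that $\int\omega_\tau\{\theta_{t+1}(\tau)-\theta^*(\tau)\}\,d\tau\to0$, where
$$\omega_\tau(v)=\tfrac12R_\tau\{\theta^*(\tau)+v\}+\tfrac12R_\tau\{\theta^*(\tau)\}-R_\tau\{\theta^*(\tau)+v/2\}.$$
By A1 and A2, $R_\tau$ is strictly convex. So $\omega_\tau$ is continuous, positive for $v\ne0$, and nondecreasing along rays. Hence $\inf_{|v|\ge a}\omega_\tau(v)>0$ for all $a>0$ and all $\tau$, and convergence in measure follows. ∎

### S2 Proof of Theorem 2

The start is noncrossing, since the second covariate is nonnegative. At each design point it imputes a point mass or an affine image of $\varepsilon$. So $\Delta(\theta_0)<\infty$ by Lemma 1.

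Let $\mathcal U$ be the set of curves satisfying

- (a) $|F_\varepsilon\{z_D^T\theta(u)\}-u|\le\alpha/2$ for all $u\in(0,1)$;
- (b) the first two coordinates of $\theta(u)$ are $(0,M)$ for all $u\in[\alpha,1-\alpha]$.

Clearly $\theta_0\in\mathcal U$. We show that (2.4) maps $\mathcal U$ into itself.

Fix $\theta\in\mathcal U$. At design point $j$, let $m_j$ be the mass in the table, let $H_j$ be the imputation distribution function, and let $G_j=rF_\varepsilon+(1-r)H_j$. Up to a positive factor,
$$S_\tau(b;\theta)=\sum_jm_j\phi_j(z_j^Tb),$$
where $\phi_j$ is convex with subdifferential $[G_j(q-)-\tau,\ G_j(q)-\tau]$ at $q$. Condition (a) gives $\sup|H_D-F_\varepsilon|\le\alpha/2$.

*Step 1: condition (a) is preserved.* Suppose that $b$ minimizes $S_\tau$ with respect to its last coordinate. Then there are $\xi_j\in\partial\phi_j(z_j^Tb)$, for $j=D,B_\pm$, with
$$\xi_D+2w(\xi_{B_+}+\xi_{B_-})=0. \tag{S.2}$$
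Thus $|\xi_D|\le4w$, and
$$|F_\varepsilon(z_D^Tb)-\tau|\le(1-r)\alpha/2+4w=\alpha/2-r\alpha/10. \tag{S.3}$$
This applies to every global minimizer, so (a) is preserved.

*Step 2: the subgradients at $B_\pm$.* Fix $\tau\in[\alpha,1-\alpha]$. Let $b=(0,M,c)$, where $c$ minimizes $S_\tau\{(0,M,\cdot);\theta\}$, and take $\xi_j$ as in (S.2).

By (S.3), $F_\varepsilon(c)\in[\alpha/2,1-\alpha/2]$. So $|c|\le c_0$, where $c_0$ depends only on $\alpha$ and $F_\varepsilon$. Take $M$ so large that
$$F_\varepsilon(M-2c_0)\ge1-\alpha,\qquad F_\varepsilon(-M+2c_0)\le\alpha .$$

For $u\in[\alpha,1-\alpha]$, condition (b) gives $z_{B_\pm}^T\{\theta(u)-b\}=2z_D^T\{\theta(u)-b\}$. Hence the value and the left limit of $H_{B_\pm}$ at $z^T_{B_\pm}b$ are within $2\alpha$ of those of $H_D$ at $c$. They are therefore within $3\alpha$ of $\tau$. Consequently
$$|\xi_{B_+}-r(1-\tau)|\le3\alpha,\qquad|\xi_{B_-}+r\tau|\le3\alpha. \tag{S.4}$$

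*Step 3: condition (b) is preserved.* Define
$$\xi_{A_\pm}=\frac{\xi_{B_+}+\xi_{B_-}}{2r}\mp\frac{\alpha(\xi_{B_+}-\xi_{B_-})}{2r}.$$
Direct substitution, using (S.2), gives $\sum_jm_j\xi_jz_j=0$. By (S.4) and $|\xi_{B_+}-\xi_{B_-}|\le1$,
$$|\tau+\xi_{A_\pm}-1/2|\le3.5\,\alpha/r .$$

By (b), $G_{A_\pm}$ has a jump of size at least $(1-r)(1-2\alpha)\ge1-r-2\alpha$ at $z_{A_\pm}^Tb=\pm M/\alpha$. The jump interval therefore contains $[r+2\alpha,\,1-r-2\alpha]$. Now
$$3.5\,\alpha/r+2\alpha<4.5\,\alpha/r\le0.9\,(1/2-r). \tag{S.5}$$
So $\xi_{A_\pm}$ lies in the interior of $\partial\phi_{A_\pm}(z_{A_\pm}^Tb)$.

For any $b'$, the difference $S_\tau(b';\theta)-S_\tau(b;\theta)$ is a positive multiple of
$$\sum_jm_j\big\{\phi_j(z_j^Tb')-\phi_j(z_j^Tb)-\xi_jz_j^T(b'-b)\big\}.$$
Every term is nonnegative. The terms for $A_\pm$ vanish only if $z_{A_\pm}^Tb'=\pm M/\alpha$. Hence every minimizer has first two coordinates $(0,M)$, which is (b).

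*Step 4: the sample iteration.* When $\hat\pi\equiv1$, the objective (2.2) has the same form. The masses become the empirical masses, and $G_j$ becomes the distribution function
$$\hat G_j(s)=n_j^{-1}\sum_{i:x_i=j}\{\delta_i\mathbf 1(y_i\le s)+(1-\delta_i)H_j(s)\},$$
where $n_j$ is the number of cases at $j$.

Almost surely the masses converge. By the Glivenko–Cantelli theorem, $\sup_s|\hat G_j-G_j|\to0$ uniformly over $H_j$. Define $\xi_{A_\pm}$ by solving the first two coordinates of $\sum_j\hat m_j\xi_jz_j=0$. All the bounds above then change by $o(1)$, uniformly in $\tau$ and $\theta\in\mathcal U$. The fixed margins in (S.3) and (S.5) absorb these changes. ∎

### S3 Proof of Theorem 3

Put $\lambda=\nu-1\in(1/2,1)$, and choose an integer $K\ge6$ with $2\lambda(1-1/K)>1$. Let $N$ have probabilities $h_k\propto k(K+1-k)$ for $1\le k\le K$, with $h_k=0$ otherwise. Let $x_0$ take the values $-1,0,1$ with probabilities $w,1-2w,w$. Set
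$$x=x_0+\sigma V_1,\qquad y=\varepsilon=N+\sigma V_2,\qquad r=1+\lambda|x_0| .$$
Here $V_1$ is uniform on $(-1,1)$, $V_2$ is standard normal, and $x_0,N,V_1,V_2$ are independent. We take $\sigma<1/2$, so that $r$ is a function of $x$. It is realized by $p\equiv1/2$ and $\pi=p/r$. The constants $w\le1/4$ and $\sigma$ are chosen below.

Let $k(u)$ be the $u$-quantile of $N$, and put $\theta^\pm(u)=(k(u),\pm1)$.

*Step 1: two inequalities.* Fix $1\le k\le K$, and let $\Sigma_j=\sum_{|i|\le j}h_{k+i}$. We claim that
$$h_{k+1}+h_{k-1}\ge2(1-1/K)h_k,\qquad h_{k+j+1}+h_{k-j-1}\le\Sigma_j\quad(j\ge1). \tag{S.6}$$
The first holds because the second difference of $h$ at $k$ is $-2h_1/K$, and $h_k\ge h_1$.

For the second, note that $|h_{i+1}-h_i|\le h_1$ for all integers $i$. If at most one term on the left is nonzero, the claim follows from $h_1\le h_k$. If both are nonzero, then $3\le k\le K-2$. In that case $h_k\ge2h_1$, since $K\ge6$, and the claim again follows.

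*Step 2: the case $\sigma=0$.* Let $L(q)=E\ell_\tau(N,q)$. With imputations from $\theta^+$, the objective is, up to an additive constant,
$$S^0(b)=(1-2w)L(b_0)+w\,\Gamma(b_0,b_1),$$
where
$$\Gamma(b_0,b_1)=\sum_\pm\big[(1+\lambda)L(b_0\pm b_1)-\lambda L\{b_0\pm(b_1-1)\}\big].$$

The even function $s\mapsto L(k+s)+L(k-s)$ has slope $\Sigma_j$ on $(j,j+1)$ for $j\ge0$. Hence $\Gamma(k,\cdot)$ has slope at least $h_k$ on $(0,\infty)$. On $(-j-1,-j)$, for $j\ge0$, its slope is
$$\lambda(h_{k+j+1}+h_{k-j-1})-\Sigma_j .$$
By (S.6), this is at least $\{2\lambda(1-1/K)-1\}h_k$ for $j=0$, and at most $-(1-\lambda)h_k$ for $j\ge1$. So
$$\Gamma(k,s)-\Gamma(k,-1)\ge c\,|s+1|,$$
with $c\in(0,1)$ depending only on $\lambda$ and $K$.

Let $I_k=[\Pr(N<k)+14w,\ \Pr(N\le k)-14w]$. Fix $\tau\in I_k$ and put $v=(k,-1)=\theta^-(\tau)$. Then $L(b_0)-L(k)\ge14w|b_0-k|$, while $\Gamma$ is 6-Lipschitz in $b_0$. Since $w\le1/4$,
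$$S^0(b)-S^0(v)\ge cw\,|b-v|\quad\text{for all }b. \tag{S.7}$$

*Step 3: perturbation.* Let $\mathcal U^\pm$ be the set of curves within $\alpha$ of $\theta^\pm(u)$ outside a set of measure at most $\alpha$. For $\theta\in\mathcal U^+$, write
$$S_\tau(b;\theta)=P^\sigma(b)-2w\lambda\,Q^\sigma(b;\theta),$$
where
$$P^\sigma(b)=E\{r\,\ell_\tau(y,z^Tb)\},\qquad Q^\sigma(b;\theta)=E\Big[\int\ell_\tau\{z^T\theta(u),z^Tb\}\,du\Bigm|x_0\ne0\Big].$$
The Lipschitz property of $\ell_\tau$ gives an absolute constant $C$ with
$$|P^\sigma(b)-P^0(b)|\le C\sigma(1+|b-v|),$$
$$\big|\{Q^\sigma(b;\theta)-Q^\sigma(v;\theta)\}-\{Q^0(b;\theta^+)-Q^0(v;\theta^+)\}\big|\le C(\alpha+\sigma)(1+|b-v|).$$
For the second bound, each increment is at most $2|b-v|$ in absolute value on the exceptional set of $u$. Elsewhere, the two imputed values differ by at most $2\alpha+\sigma$.

It suffices to prove the theorem for small $\alpha$. So assume $\alpha\le c/(16C)$, and take $\sigma\le\alpha$. Put $\tilde S=P^0-2w\lambda Q^\sigma(\cdot;\theta)$. By (S.7),
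$$\tilde S(b)-\tilde S(v)\ge\tfrac12cw\,|b-v| \tag{S.8}$$
whenever $|b-v|\ge1$.

Along a segment of length one starting at $v$, each of $b_0$ and $b_0\pm b_1$ stays between two consecutive integers. So $P^0$ is affine on the segment. Since $Q^\sigma$ is convex, $\tilde S$ is concave there. Hence (S.8) holds for all $b$.

*Step 4: conclusion.* Any minimizer $b$ of $S_\tau(\cdot;\theta)$ now satisfies
$$0\ge\tfrac12cw|b-v|-C\sigma(2+|b-v|).$$
Set $w=\alpha/(28K)$, and then choose $\sigma$ so small that this inequality forces $|b-v|\le\alpha$.

The complement of $\bigcup_kI_k$ has measure at most $28Kw=\alpha$. So (2.4) maps $\mathcal U^+$ into $\mathcal U^-$. By the symmetry $x\mapsto-x$, it also maps $\mathcal U^-$ into $\mathcal U^+$. Starting from $\theta^+$ proves the theorem. ∎

### S4 Proof of Theorem 4

For an integrable function $q$, let $\mathcal G(q)=\iint|q(u)-q(v)|\,du\,dv$.

**LEMMA 2.** *Let $q$ and $\tilde q$ be integrable on $(0,1)$, with distribution functions $H$ and $\tilde H$. Then*
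$$\mathcal C(q)=\tfrac14\mathcal G(q)-\int(\tau-\tfrac12)q(\tau)\,d\tau, \tag{S.9}$$
$$\iint\rho_\tau\{\tilde q(u)-q(\tau)\}\,du\,d\tau=\mathcal C(q)+\tfrac12\int(H-\tilde H)^2ds+\tfrac14\mathcal G(\tilde q). \tag{S.10}$$

*Proof.* The first identity follows from $a_+=(|a|+a)/2$. For the second, use $\rho_\tau(a)=|a|/2+(\tau-\frac12)a$ together with
$$\iint|\tilde q(u)-q(\tau)|\,du\,d\tau=\int\{H(1-\tilde H)+\tilde H(1-H)\}\,ds=\int(H-\tilde H)^2ds+\tfrac12\mathcal G(q)+\tfrac12\mathcal G(\tilde q).\qquad ∎$$

Taking $\tilde q\equiv y$ gives $\int\rho_\tau\{y-q(\tau)\}\,d\tau\ge\mathcal C(q)$. Hence $E\,\mathcal C(z^T\theta)\le J(\theta)$.

For integrable $\theta$, let $\bar S_\tau(b;\theta)\ge0$ be the population objective with $\rho_\tau(y-q)$ in place of $\ell_\tau(y,q)$. It has the same minimizers as $S_\tau$. For integrable $\vartheta$, (S.10) gives
$$\int\bar S_\tau\{\vartheta(\tau);\theta\}\,d\tau=J(\vartheta)+\tfrac12\|(1-r)^{1/2}(F_\vartheta-F_\theta)\|^2+\tfrac14E\{(1-r)\mathcal G(z^T\theta)\}. \tag{S.11}$$
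Both $E|z^Tb|$ and $E(r|z^Tb|)$ are norms in $b$. So there is $\kappa<1$ with $E\{(1-r)|z^Tb|\}\le\kappa E|z^Tb|$ for all $b$.

*Step 1: integrability and descent.* Suppose that $\theta_t$ is integrable, and put $V(\tau)=\min_b\bar S_\tau(b;\theta_t)$. As a minimum of affine functions of $\tau$, $V$ is concave. It is also nonnegative and bounded. Almost everywhere,
$$V'(\tau)=m-Ez^T\theta_{t+1}(\tau),$$
where $m=E\{ry+(1-r)\int z^T\theta_t\}$. (This use of concavity goes back to Bassett & Koenker, 1982.) Thus $Ez^T\theta_{t+1}(\tau)$ is integrable in $\tau$, and integration by parts gives
$$\int(\tau-\tfrac12)Ez^T\theta_{t+1}(\tau)\,d\tau\le\int V. \tag{S.12}$$

The difference $\bar S_\tau(b;\theta_t)-E\rho_\tau(-z^Tb)$ is bounded uniformly in $b$ and $\tau$. So $E\rho_\tau\{-z^T\theta_{t+1}(\tau)\}$ is bounded in $\tau$. The identity $|q|/2=\rho_\tau(-q)+(\tau-\frac12)q$ then shows that $\theta_{t+1}$ is integrable.

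Comparing $\vartheta=\theta_{t+1}$ with $\vartheta=\theta_t$ in (S.11) proves (i).

*Step 2: a uniform bound.* Let $\mathcal G_t=\frac14E\,\mathcal G(z^T\theta_t)$. By (S.9), (S.12) and (S.11),
$$\mathcal G_{t+1}\le J(\theta_{t+1})+\int V\le2J(\theta_0)+\kappa\,\mathcal G_t .$$
So $\iint|\theta_t(u)-\theta_t(v)|\,du\,dv$ is bounded in $t$. Also $\int\tau(1-\tau)|\theta_t(\tau)|\,d\tau$ is bounded, because $\rho_\tau(a)\ge\tau(1-\tau)|a|$ and $J(\theta_t)\le J(\theta_0)$. Together these bounds give $\sup_t\int|\theta_t|<\infty$.

*Step 3: limit points are fixed points.* The objective $S_\tau(b;\theta)$ depends on $\theta$ only through the law $\mu$ of $\theta(U)$. It is the $\mu$-integral of a bounded continuous function, and it is affine in $\tau$. By A2 and $0<r\le1$, it is strictly convex in $b$, so it has a unique minimizer $T\mu(\tau)$.

If finite convex functions converge pointwise to one with a unique minimizer, then their minimizers converge. Hence $T\mu(\tau)$ is jointly continuous in $\tau$ and in $\mu$ under weak convergence.

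By Step 2, the laws $\mu_t$ of $\theta_t(U)$ are tight. Along any subsequence with $\mu_t\to\mu$, we have $\theta_{t+1}\to\theta:=T\mu$ pointwise. The limit is continuous, and it is integrable by Fatou's lemma.

By (i), $\|(1-r)^{1/2}(F_{\theta_{t+1}}-F_{\theta_t})\|\to0$. Fatou's lemma then shows that $\mu$ and $\theta$ give the same imputation distribution for almost every $x$ with $r(x)<1$. Therefore $\theta(\tau)$ minimizes $S_\tau(\cdot;\theta)$ for every $\tau$.

*Step 4: the fixed point has no ties.* Let $G=rF+(1-r)F_\theta$. Fix $b$, and put $m_b=\operatorname{Leb}\{u:\theta(u)=b\}$. If $\theta(\tau)=b$, optimality in the intercept gives
$$EG(z^Tb-\mid x)\le\tau\le EG(z^Tb\mid x).$$
By A4 and Fubini's theorem, this interval has length $m_bE(1-r)$. Thus $m_b\le m_bE(1-r)$, which forces $m_b=0$.

Using A4 again, for each $\tau$ we have almost surely $(1-r)\operatorname{Leb}\{u:z^T\theta(u)=z^T\theta(\tau)\}=0$. So $S_\tau(\cdot;\theta)$ is differentiable at $\theta(\tau)$, and
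$$E\big[z\{G(z^T\theta(\tau)\mid x)-\tau\}\big]=0. \tag{S.13}$$

*Step 5: the fixed point minimizes $J$.* Let $h$ be an integrable curve, and put $q=z^T\theta$. Then
$$\mathcal C(q+z^Th)-\mathcal C(q)\ge\iint_{u<v}\mathbf 1\{q(u)>q(v)\}\,z^T\{h(u)-h(v)\}\,du\,dv .$$
On the right, the coefficient of $z^Th(\tau)$ is
$$\operatorname{Leb}\{v>\tau:q(v)<q(\tau)\}-\operatorname{Leb}\{u<\tau:q(u)>q(\tau)\}.$$
In the absence of ties this equals $F_\theta\{q(\tau)\mid x\}-\tau$. Applying convexity to the first term of $J$ as well, and using (S.13), we get
$$J(\theta+h)-J(\theta)\ge\int E\big[z^Th(\tau)\{G(q(\tau)\mid x)-\tau\}\big]\,d\tau=0 .$$

The first term of $J$ is strictly convex, so the minimizer is unique up to null sets. All the limits in Step 3 are continuous, so they coincide. This proves (ii).

Under A3, $\theta^*$ is integrable because $E|y|<\infty$. It minimizes the first term of $J$ and makes the second term zero. This proves (iii). ∎

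### S5 Proof of Corollary 2

Let $W_\tau(\beta)=\min_aE\{r_0\rho_\tau(y-a-x^T\beta)\}$. The function $\int W_\tau\,d\tau$ is finite, strictly convex and coercive, so $\beta^\circ$ exists and is unique.

Let $\theta^\circ(\tau)$ have slope $\beta^\circ$ and the optimal intercept. That intercept is a quantile function of an integrable law, so $\theta^\circ$ is integrable and noncrossing. Put $W^\circ=\int W_\tau(\beta^\circ)\,d\tau$.

Write $\theta_\gamma$ for $\theta^\dagger$, and $\beta_\gamma$ for its slope part. From $J(\theta_\gamma)\le J(\theta^\circ)=\gamma W^\circ$ we obtain
$$\int E\big[r_0\rho_\tau\{y-z^T\theta_\gamma(\tau)\}\big]d\tau\le W^\circ,\qquad E\,\mathcal C(z^T\theta_\gamma)\le\frac{\gamma W^\circ}{1-\gamma}. \tag{S.14}$$
The first bound shows that $\int_I|\theta_\gamma|$ is bounded for each compact interval $I\subset(0,1)$.

By compactness and the unboundedness assumption, for each $k$ there is $c_k>0$ such that $E(a+x^Tv)_+\ge c_k|v|$ whenever $|a|\le k|v|$. Hence, for all $(a,v)$,
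$$|v|\le|a|/k+E(a+x^Tv)_+/c_k .$$
Apply this to $(a,v)=\theta_\gamma(u)-\theta_\gamma(u')$, and integrate over $u<u'$ in $I$. Letting $\gamma\to0$ and then $k\to\infty$ gives
$$\iint_{I^2}|\beta_\gamma(u)-\beta_\gamma(u')|\,du\,du'\to0.$$

So every sequence $\gamma\to0$ has a subsequence along which $\beta_\gamma$ converges almost everywhere to a constant $\bar\beta$. Fatou's lemma and (S.14) give $\int W_\tau(\bar\beta)\,d\tau\le W^\circ$. Therefore $\bar\beta=\beta^\circ$. ∎

### S6 Proof of Proposition 1

Let $\epsilon_n$ be the supremum of $|\hat S_\tau(b;\theta)-S_\tau(b;\theta)|$ over $\tau$, over $|b|\le B_n$, and over curves in the ball. Both objectives are affine in $\tau$ and in the law of $\theta(U)$. It therefore suffices to consider $\tau\in\{0,1\}$ and constant curves.

Replacing $\hat\pi$ by $\pi$ costs $O_p(B_nn^{-1/2})$. Each summand is then a sum of three terms. Each term is a uniformly Lipschitz function of some $z_i^Tv$ with $|v|\le2B_n$, and vanishes at zero. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expected supremum of each centred average by a constant times
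$$B_n\,E\Big|n^{-1}\sum_i\varsigma_iz_i\Big|=O(B_nn^{-1/2}),$$
where the $\varsigma_i$ are independent random signs. Thus $\epsilon_n=o_p(1)$.

Let $\theta_n^*$ be $\theta^*$ with its intercept clipped to $[-B_n/2,B_n/2]$. For large $n$ it lies in the ball. It is noncrossing, so $a_*=\Delta(\theta_n^*)^{1/2}\to0$ by Lemma 1 and the tail condition in (2.1).

Put $a_t=\Delta(\hat\theta_t)^{1/2}$. Comparing $\hat\theta_{t+1}$ with $\theta_n^*$ and using Lemma 1 gives
$$a_{t+1}^2-2\eta a_ta_{t+1}\le a_*^2+2\eta a_ta_*+2\epsilon_n .$$
Completing the squares gives $a_{t+1}\le2\eta a_t+a_*+(2\epsilon_n)^{1/2}$. The result follows with
$$\zeta_n=\frac{a_*+(2\epsilon_n)^{1/2}}{1-2\eta}.\qquad ∎$$
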